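# Two-Sided Bounds on the Capacity of the Correlated Phase-Noise Model of Fiber-Optic Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of a WDM link that consists of input-independent correlated phase noise and white Gaussian additive noise. For any stationary phase with spectral density $S$, the capacity at SNR $\rho$ is at least $\log(1+\rho)-\Lambda$ nats, where $\Lambda=\frac12\int\log(1+2\rho S)$. For a Gaussian phase, the capacity exceeds this value by at most $(1+40/\rho)^2\Lambda^2$, at every SNR and for every spectrum. For a phase of arbitrary distribution that is constant over independent blocks of $N$ symbols, we determine the capacity up to $O(N^{-2})$ as $N\to\infty$, uniformly for $\rho\ge1$.

## 1. Introduction

The rates of wavelength-division multiplexed (WDM) links are limited by nonlinear interference between channels [1]. Much of this interference is phase noise [2], and dispersion keeps it correlated over hundreds of symbols. Dar, Shtaif and Feder [3] used this correlation to obtain an analytical lower bound on capacity. They took the phase to be Gaussian and replaced its actual autocorrelation by that of independent constant blocks. Their bound has no matching converse, and at high SNR it gives up two real degrees of freedom per block instead of one. Higher rates have since been computed by simulation with Wiener and Gauss–Markov phase models [4–6]. For the fiber itself, $\log(1+\mathrm{SNR})$ is an upper bound [7].

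For phase-noise channels, high-SNR asymptotics are known when the phase has finite entropy rate [8]. Durisi [9] gave bounds for a uniform block-constant phase that are asymptotically exact at high SNR. Rates of fixed inputs can be bracketed numerically [10]. For Wiener phase noise there are numerically evaluated capacity bounds [11], and a characterization within 6.65 bits [12] (quoted as 7.36 bits in [13]). The converses of [11, 12] reveal the past phases to the receiver. This removes the cost of tracking the phase through noise, which is most of the loss when the phase is slow. We know of no earlier converse that identifies this cost at a fixed SNR for a general spectrum.

We show that, for stationary Gaussian phase noise with any spectral density $S$ and at any SNR $\rho$,

$$0\le C-\big[\log(1+\rho)-\Lambda\big]\le\Big(1+\frac{40}{\rho}\Big)^2\Lambda^2,\qquad \Lambda=\frac12\int_{-1/2}^{1/2}\log\big(1+2\rho S(f)\big)\,df. \tag{1}$$

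The left inequality does not require Gaussianity. The coefficient on the right has the best possible limit at high SNR and the best possible order at low SNR. We also give a formula accurate to 1.86 bits for all these Gaussian phases. For the block model of [3], we raise the lower bound and match it with a converse. All results concern the model (2) below; the upper bounds are not claimed for the nonlinear Schrödinger equation.

## 2. Channel capacity with a general phase correlation

We use the model of [3], normalized by the total additive noise variance $\sigma^2_{\rm eff}$:

$$y_j=x_je^{i\theta_j}+z_j. \tag{2}$$

The $z_j$ are i.i.d. $\mathcal{CN}(0,1)$, and $x,\theta,z$ are independent. The SNR is $\rho=P/\sigma_{\rm eff}^2>0$, and logarithms are natural. Capacity means information capacity,

$$C=\limsup_{n\to\infty}\frac1n\sup_{\mathbb E\|x\|^2\le n\rho} I(x;y).$$

Until we turn to the block model, $\theta$ is real and stationary, with zero mean and spectral density $S$. We omit the trivial case $\Lambda=0$.

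Write $s_j=|x_j|^2$ and $u_j=|y_j|^2$. Given $x$, the $u_j$ are independent, because their conditional laws do not involve $\theta$. They have mean $1+s_j$ and variance $1+2s_j$, and

$$\mathbb E\big[(1-c)^{-1}e^{-cu_j/(1-c)}\,\big|\,x\big]=e^{-cs_j},\qquad 0\le c<1. \tag{3}$$

Let $G(x)$ be the mutual information between $\theta$ and $y$ when the fixed word $x$ is sent. Then

$$I(x;y)=h(y)-n\log\pi e-\mathbb E\,G(x). \tag{4}$$

In particular, $C\le\log(1+\rho)$.

### The lower bound

The entropic Kneser–Poulsen theorem of Aishwarya and Li [14, Theorem 1.7] states that $h(\Phi(X)+Z)\le h(X+Z)$ for every 1-Lipschitz $\Phi:\mathbb R^d\to\mathbb R^d$ and independent white Gaussian $Z$. Apply it in $\mathbb C^n$ with $X_j=\sqrt{s_j}\,\theta_j$ and $\Phi(\omega)_j=x_j\exp(i\,\mathrm{Re}\,\omega_j/\sqrt{s_j})$, taken as $0$ if $s_j=0$. The Gaussian maximum-entropy bound for $X+z$ then gives

$$G(x)\le\tfrac12\log\det\big(I+2\Sigma^{1/2}\,\mathrm{diag}(s_j)\,\Sigma^{1/2}\big), \tag{5}$$

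where $\Sigma$ is the covariance matrix of $\theta_1,\dots,\theta_n$.

For i.i.d. $\mathcal{CN}(0,\rho)$ inputs, $h(y)=n\log\pi e(1+\rho)$. By concavity, $\mathbb EG\le\frac12\log\det(I+2\rho\Sigma)$, which is $n\Lambda+o(n)$ by Szegő's theorem. This proves the following.

**Theorem 1.** *For every stationary phase with spectral density $S$, Gaussian or not, $C\ge\log(1+\rho)-\Lambda$.*

A log-spectral penalty of this kind is familiar for Gaussian fading [15], where the output is linear in the unknown process.

### The cost of tracking the phase

Now let $\theta$ be Gaussian. We bound $G(x)$ from below for every word $x$. Combining the I-MMSE identity [16] with posterior Fisher information is an idea of Barletta and Rini [13]. We apply it on the circle and condition only on the noisy past.

Let $\phi_j=\theta_j+\zeta_j$, where the $\zeta_j$ are i.i.d. $\mathcal N(0,1/(2\rho))$ and independent of $\theta$. Let $\varepsilon=\theta_0-\mathbb E[\theta_0|\phi_{-1},\phi_{-2},\dots]$ and $p=\mathbb E\varepsilon^2$. The Kolmogorov–Szegő formula gives

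$$1+2\rho p=e^{2\Lambda}.$$

Decompose $\varepsilon/p=\xi_0+\sum_{k\ge1}a_k\zeta_{-k}$, with $\xi_0$ in the closed linear span of $\theta$, and put $v_k=\mathbb E\,\xi_0\theta_{-k}$. Since $\mathbb E\,\varepsilon\theta_0=p$, we have $v_0=1$. Since $\mathbb E\,\varepsilon\phi_{-k}=0$, we have $a_k=-2\rho v_k$ for $k\ge1$. We obtain

$$\mathbb E\xi_0^2+2\rho\sum_{k\ge1}v_k^2=\frac1p,\qquad v_k^2\le e^{-2\Lambda}\quad(k\ge1). \tag{6}$$

The equality is the variance of $\varepsilon/p$. For the inequality, $pv_k$ is the covariance of $\varepsilon$ with $\theta_{-k}-\mathbb E[\theta_{-k}|\phi_{-k},\phi_{-k-1},\dots]$. The latter has variance $p/(1+2\rho p)$, so Cauchy–Schwarz applies.

Let $\xi_j$ be the time shift of $\xi_0$, and let $\partial=\sum_{k=0}^{j-1}v_k\,\partial/\partial\theta_{j-k}$. Gaussian integration by parts gives

$$\mathbb E[\xi_jf]=\mathbb E[\partial f] \tag{7}$$

for every smooth $2\pi$-periodic function $f(\theta_1,\dots,\theta_j)$.

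Fix $x$, and set $s_i=0$ for $i\le0$. Consider the observation $O=(y_1,\dots,y_{j-1},\sqrt t\,e^{i\theta_j}+z_j)$, with likelihood $\mathcal L(O|\theta)$. Put $V=\xi_j-\partial\log\mathcal L$. Applying (7) to $f\mathcal L$ shows that $\mathbb E[Vf|O]=\mathbb E[\partial f|O]$. With $\mu=\mathbb E[e^{i\theta_j}|O]$, the choices $f=1$ and $f=e^{i\theta_j}$ give

$$\mathbb E\big[V(e^{i\theta_j}-\mu)\,\big|\,O\big]=i\mu .$$

By Cauchy–Schwarz, $|\mu|^2\le(1-|\mu|^2)\,\mathbb E[V^2|O]$. Rearranging and using Jensen's inequality, we get a circular form of the van Trees inequality:

$$\mathbb E|e^{i\theta_j}-\mu|^2=\mathbb E(1-|\mu|^2)\ge\frac1{1+\mathbb EV^2}.$$

Given the phase process, the scores of the individual samples are independent and centered, and a sample of energy $s$ has score variance $2s$. By (6), $1+\mathbb EV^2=K_j+2t$, where

$$K_j=1+\frac1p+2\sum_{k\ge1}v_k^2(s_{j-k}-\rho)\ \ge1. \tag{8}$$

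By the I-MMSE identity, $I(\theta;y_j|y_1,\dots,y_{j-1})$ is the integral of this mean-square error over $0\le t\le s_j$. The chain rule yields

$$G(x)\ge\sum_{j=1}^n\tfrac12\log\Big(1+\frac{2s_j}{K_j}\Big). \tag{9}$$

### The upper bound

A code can reduce the right side of (9) by sending its energy in bursts. We must show that the resulting loss of output entropy cancels almost all of this gain. We do so by replacing $1/K_j$ with a function of past *outputs*, which can then be built into an auxiliary output density.

Put $a=1/\rho$ and $m=(1+a)\Lambda$. If $\Lambda\ge(1+40a)^{-2}$, the upper bound in (1) follows from $C\le\log(1+\rho)$. We therefore assume the opposite. Then $\Lambda<1$, and

$$m\le\frac{\rho(1+\rho)}{(\rho+40)^2}\le\frac\rho{156},\qquad p=\frac a2(e^{2\Lambda}-1)\le3.2\,a\Lambda. \tag{10}$$

Fix any admissible input law, and write $\langle\cdot\rangle=\frac1n\sum_{j=1}^n\mathbb E[\cdot]$. For $i\le0$, introduce independent dummy outputs $y_i=z_i$. Then $\langle s_{j-k}\rangle\le\rho$ and $\langle u_{j-k}\rangle\le1+\rho$ for every $k\ge0$.

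*Step 1: weights computed from past outputs.* Let $r=p/(1+p)$ and $c_k=2rv_k^2$ for $k\ge1$. From (6) and (10),

$$c_k\le a(1-e^{-2\Lambda})\le2a\Lambda\le\tfrac1{78},\qquad \rho\sum_kc_k\le1,\qquad(1+\rho)\sum_kc_k^2\le2am.$$

Define

$$W_j=\sum_{k\ge1}\Big[c_k\rho-\log(1-c_k)-\frac{c_ku_{j-k}}{1-c_k}\Big].$$

The series converges almost surely, and its partial sums are bounded above by a constant. By (3) and (8),

$$\mathbb E[e^{W_j}|x]=e^{1-rK_j}\le\min\Big\{e,\frac1{rK_j}\Big\}. \tag{11}$$

Using $-\log(1-c)\ge c$ and the moments of $u_j$, we find

$$\langle W_j\rangle\ge-(1+\rho)\sum_k\frac{c_k^2}{1-c_k}\ge-2.03\,am,$$

$$\tfrac12\langle\mathrm{Var}(W_j|x)\rangle\le(1+\rho)\sum_k\frac{c_k^2}{(1-c_k)^2}\le2.06\,am.$$

By (11), $\mathbb E[W_j|x]\le1$. Since $(t-\frac12)^+\le t^2/2$, it follows that $(W_j-\frac32)^+\le\frac12(W_j-\mathbb E[W_j|x])^2$. Hence $\widetilde W_j=\min\{W_j,\frac32\}$ satisfies

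$$\langle\widetilde W_j\rangle\ge-\delta,\qquad \delta:=4.1\,am\le0.027.$$

Set $w_j=\exp(\widetilde W_j-\langle\widetilde W_j\rangle)$ and $r_0=re^{-\delta}$. Each $w_j$ depends only on outputs before time $j$, and

$$\langle\log w_j\rangle=0,\qquad w_j\le4.61,\qquad\mathbb Ew_j\le2.8,\qquad r_0\,\mathbb E[w_j|x]\le1/K_j. \tag{12}$$

Given $x$, the variable $u_j$ is independent of $w_j$ and has mean $1+s_j$. Therefore

$$\begin{aligned}
\tfrac12\log(1+2s_j/K_j)&\ge\mathbb E\big[\tfrac12\log(1+2r_0w_js_j)\,\big|\,x\big]\\
&\ge\mathbb E\big[\tfrac12\log\big(1+2r_0w_j(1+s_j)\big)-r_0w_j\,\big|\,x\big]\\
&\ge\mathbb E\big[\tfrac12\log(1+2r_0w_ju_j)-r_0w_j\,\big|\,x\big].
\end{aligned} \tag{13}$$

The first line uses (12) and Jensen's inequality. The second uses $\log(1+t+t')\le\log(1+t)+t'$ for $t,t'\ge0$. The third is Jensen's inequality in $u_j$.

*Step 2: the auxiliary density.* Put

$$\ell=\tfrac12\log\big(1+2(1+\rho)r_0\big),\qquad\lambda=\frac1{(1+\rho)(1+\ell)},\qquad\eta=\frac{2r_0}\lambda=(e^{2\ell}-1)(1+\ell).$$

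Concavity of the logarithm and $r_0\le p$ give $\ell\le m$.

Following the duality method [17], we bound the entropy of $y_j$ given the past by its cross-entropy with the density proportional to

$$e^{-\lambda|y|^2}(1+2r_0w_j|y|^2)^{-1/2}.$$

This family, with fixed parameters, was used in [11].

Sampford's inequality [18] states that $e^{b^2/2}\int_b^\infty e^{-t^2/2}dt\le4/(3b+\sqrt{b^2+8})$ for $b>0$. Substituting $b^2=2/v$ and $t=b\sqrt{1+vu}$ turns it into

$$\int_0^\infty\frac{e^{-u}\,du}{\sqrt{1+vu}}\le e^{-F(v)},\qquad F(v):=\log\frac{3+\sqrt{1+4v}}4 .$$

Thus the normalizing constant of our density is at most $(\pi/\lambda)e^{-F(\eta w_j)}$. Insert this entropy bound, (9) and (13) into (4). The terms $\frac12\log(1+2r_0w_ju_j)$ cancel, leaving

$$\frac1nI(x;y)\le\lambda(1+\rho)-1-\log\lambda-\big\langle F(\eta w_j)-r_0w_j\big\rangle. \tag{14}$$

*Step 3: removing the weights.* With $q=\sqrt{1+4\eta w}\ge1$, differentiation gives

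$$\frac{d^2F(\eta w)}{d(\log w)^2}=\frac{\eta w\,(3q^2+2q+3)}{q^3(q+3)^2}\ge\frac{\eta w}{2q^3}=\frac{r_0w}{\lambda q^3}.$$

Suppose first that $m\le0.1$. Then $\eta\le2.44\,m$, so for $w\le4.61$,

$$q^3\le(1+45m)^{3/2}\le1+119m\le1+\rho\le1/\lambda.$$

Here we used convexity on $[0,0.1]$ and then (10). Hence $F(\eta w)-r_0w$ is convex in $\log w$ on the range of the weights. By (12) and Jensen's inequality, its average is at least $F(\eta)-r_0$.

If $m>0.1$, apply Jensen's inequality to $F$ alone and use $\mathbb Ew_j\le2.8\le1+18m$. In both cases,

$$\langle F(\eta w_j)-r_0w_j\rangle\ge F(\eta)-r_0-18mr_0.$$

Moreover, $1+4\eta\ge1+8\ell(1+\ell)^2\ge(1+4\ell)^2$, so $F(\eta)\ge\log(1+\ell)$. Now (14) gives

$$C\le\log(1+\rho)-\frac\ell{1+\ell}+r_0+18mr_0. \tag{15}$$

*Step 4: comparison with $\Lambda$.* Concavity gives $\frac12\log(1+2\rho r_0)\ge(r_0/p)\Lambda\ge(1-\delta-p)\Lambda$. Also, $\log(1+t)\ge t/(1+t)$ gives

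$$\ell-\tfrac12\log(1+2\rho r_0)\ge r_0e^{-2\ell}\ge r_0-2mr_0.$$

Substitute these bounds and $\ell/(1+\ell)\ge\ell-m^2$ into (15). By (10),

$$C-\log(1+\rho)+\Lambda\le m^2+(\delta+p)\Lambda+20mp\le\big[(1+a)^2+72a(1+a)\big]\Lambda^2 .$$

The bracket is at most $(1+40a)^2$, which proves our main result.

**Theorem 2.** *For every stationary Gaussian phase with a spectral density, and every $\rho>0$,*

$$\log(1+\rho)-\Lambda\ \le\ C\ \le\ \log(1+\rho)-\Lambda+(1+40/\rho)^2\Lambda^2 .$$

At any fixed SNR, the capacity loss is therefore $\Lambda+O(\Lambda^2)$, uniformly over spectra. In particular, i.i.d. Gaussian inputs are optimal up to $O(\Lambda^2)$.

### Tightness of the coefficient

No coefficient below $1$ is valid at any SNR. Take a white phase of variance $v\to0$, and average (5) over Gaussian inputs without using concavity. With $U$ a unit exponential variable, the loss is at most

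$$\tfrac12\mathbb E\log(1+2\rho vU)=\Lambda-\Lambda^2+O(\Lambda^3).$$

The order $\rho^{-2}$ at low SNR is also necessary. For $\rho\le0.4$, let $2\rho S=3$ on a symmetric band of width $4\rho^2/\log2$, and $S=0$ elsewhere. Then $\Lambda=4\rho^2$, while the penalty of the same spectrum at SNR $2\rho$ is at most $6\rho^2$. Transmitting at power $2\rho$ during half of the word gives

$$C\ge\tfrac12\log(1+2\rho)-3\rho^2\ge\log(1+\rho)-\Lambda+\frac{\Lambda^2}{32\rho^2}.$$

### Strong phase noise

Inequality (9) is also useful when $\Lambda$ is large. Let $b=2\pi/e$. Since $K_j\ge1$, we have $1+2s_j/K_j\ge2(1+s_j)/(1+K_j)$. Using $\langle K_j\rangle\le1+1/p$ and Jensen's inequality,

$$\tfrac1n\mathbb EG\ge\tfrac12\langle\log u_j\rangle-\tfrac12\log\big(1+\tfrac1{2p}\big).$$

As in [8], bound $h(y_j)$ with the density proportional to $|y|^{-1}e^{-|y|^2/(2+2\rho)}$. Then (4) gives

$$C\le\tfrac12\log\Big[b(1+\rho)\big(1+\tfrac1{2p}\big)\Big]. \tag{16}$$

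For Gaussian inputs, $u_j$ is exponential and $h(u_j|x_j)\le\frac12\log2\pi e(1+2\rho)$. Hence, as in [12],

$$C\ge\log(1+\rho)-\tfrac12\log\big[b(1+2\rho)\big]. \tag{17}$$

Put $t=2\rho p$ and distinguish three cases.

- If $t\le1$, then $\Lambda\le\frac12\log2$.
- If $p\ge b$, then (16) exceeds (17) by at most $\frac12\log[b(1+2b)]$.
- Otherwise, (16) exceeds the bound of Theorem 1 by $\frac12\log\big[b\big(1+\frac{1+2pt}{2p+t}\big)\big]$. Since $t\ge1$, the inner fraction is at most $\max\{1,2p\}\le2b$.

As $b(1+2b)<13$, we obtain the following.

**Theorem 3.** *Under the assumptions of Theorem 2, the lower bound*

$$\log(1+\rho)-\min\Big\{\Lambda,\ \tfrac12\log\tfrac{2\pi(1+2\rho)}e\Big\}$$

*is within $\frac12\log13$ nats, or less than $1.86$ bits, of $C$.*

For comparison with [12, 13], Theorems 1–3 also hold for a Wiener phase with uniform initial phase and increments $\Delta_j$ of variance $\sigma_\Delta^2$. Here $\Lambda=\operatorname{arsinh}\sqrt{\rho\sigma_\Delta^2/2}$. Indeed, with $\alpha=e^{-2\Lambda}$, the number $p=(e^{2\Lambda}-1)/(2\rho)$ is the Kalman fixed point $p=\sigma_\Delta^2+\alpha p$, so $\frac1{2n}\log\det(I+2\rho\Sigma)\to\Lambda$. The converses use only (6) and (7). These hold with $v_k=\alpha^k$ and $\xi_j=p^{-1}\sum_{k\ge0}\alpha^k\Delta_{j-k}$. For (7), integrate by parts in the increments with $\theta_j$ fixed, and use that the derivative of $f$ along a common rotation has mean zero.

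### Blockwise constant phase

Finally, let the phase be constant over blocks of $N$ symbols and i.i.d. across blocks, with an arbitrary distribution. Then $C=\frac1N\sup I(x;y)$ over one block. Projection onto $x$ is sufficient for $\theta$, so $G(x)=g(\|x\|^2)$, where

$$g(s)=I(\theta;\sqrt s\,e^{i\theta}+z).$$

Let $\Gamma_s$ be the real $2\times2$ posterior covariance of $e^{i\theta}$ in this scalar channel. The derivative formulas of [16, 19] read $g'=\mathbb E\operatorname{tr}\Gamma_s$ and $g''=-2\,\mathbb E\operatorname{tr}(\Gamma_s^2)$. Linear estimation bounds the first. For the second, use $s\operatorname{tr}\Gamma_s=\mathrm{Var}(z|y)\le\mathbb E[|z|^2|y]$ and $\mathbb E|z|^4=2$. This gives

$$0\le g'(s)\le\frac1{1+s},\qquad0\le-g''(s)\le\frac4{s^2}. \tag{18}$$

By (4), Gaussian inputs achieve exactly

$$R_N=\log(1+\rho)-\frac1N\mathbb E\,g(\rho\upsilon/2),$$

where $\upsilon$ is chi-square with $2N$ degrees of freedom. By concavity, $R_N\ge\log(1+\rho)-g(N\rho)/N$.

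For the converse, put $s_0=N\rho$ and $B(s)=g(s_0)+g'(s_0)(s-s_0)-g(s)$. Let $Q=\mathcal{CN}(0,(1+\rho)I_N)$. Then (4) becomes

$$I(x;y)=N\log(1+\rho)-g(s_0)+\mathbb EB(\|x\|^2)-D(P_y\|Q)+\big(\mathbb E\|x\|^2-s_0\big)\Big(\frac1{1+\rho}-g'(s_0)\Big).$$

The last term is nonpositive by (18).

Choose $0<\tau<\rho$, and set

$$A=4(1+1/\tau)^2,\qquad t_0=\frac{1+\tau}{1+\rho},\qquad d(t)=t-1-\log t.$$

Write $t=(s+N)/(s_0+N)$. For $s\ge N\tau$, (18) gives $B''(s)\le A/(s+N)^2$. Integrating twice from $s_0$ yields $B(s)\le A\,d(t)$. For $s\le N\tau$, use the convexity of $B$, the bound $B(0)\le g(s_0)$, and $d(t_0)\le d(t)$. For all $s\ge0$, we obtain

$$B(s)\le\psi(t):=A\,d(t)+(1+1/\tau)\,g(s_0)\,(1-t/t_0)^+ .$$

The function $\psi$ is convex, and $\hat t=\|y\|^2/(s_0+N)$ has conditional mean $t$ when $\|x\|^2=s$. The Jensen and Donsker–Varadhan inequalities therefore give

$$\mathbb EB(\|x\|^2)-D(P_y\|Q)\le\log\mathbb E_Qe^{\psi(\hat t)}.$$

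Under $Q$, the variable $\hat t$ has density $t^{-1}e^{-Nd(t)}/Z(N)$, where $Z(k)=e^kk^{-k}\Gamma(k)$. Assume $N>A+\frac12$. The factor $e^{Ad(t)}$ changes $N$ to $N-A$ in this density. The Chernoff bound for the event $\hat t\le t_0$ then gives

$$\mathbb E_Qe^{\psi(\hat t)}\le\frac{Z(N-A)}{Z(N)}\Big[1+e^{(1+1/\tau)g(s_0)-(N-A)d(t_0)}\Big].$$

The standard bound $\Gamma'(k)/\Gamma(k)>\log(k-\frac12)$ implies $-(\log Z)'(k)\le1/(2k-1)$. Integrating over $[N-A,N]$ completes the proof of the following bounds.

**Theorem 4.** *For the block model with any phase distribution, any $0<\tau<\rho$, and $N>A+\frac12$,*

$$\log(1+\rho)-\frac{g(N\rho)}N\le R_N\le C\le\log(1+\rho)-\frac{g(N\rho)}N+\epsilon_N,$$

*where*

$$\epsilon_N=\frac{A}{N(2N-2A-1)}+\frac{(1+N\rho)^{1+1/\tau}}N\,e^{-(N-A)d(t_0)} .$$

For $\rho\ge1$, take $\tau=\frac12$. Then $A=36$, and $d(t_0)/\log(1+\rho)$ is bounded away from zero. Thus $\epsilon_N=O(N^{-2})$ as $N\to\infty$, uniformly over $\rho\ge1$ and all phase distributions.

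For a Gaussian phase of variance $\sigma_\theta^2>0$, the bound of [3, Eq. (8)] is $R_N$ with $g$ replaced by its Gaussian maximum-entropy bound. It is strictly smaller than $R_N$, since $\sqrt s\,e^{i\theta}+z$ is not Gaussian for $s>0$. Closed forms follow from (5) and from the proof of (9), with $n=1$ and $\xi=\theta/\sigma_\theta^2$:

$$\tfrac12\log\Big(1+\frac{2s\sigma_\theta^2}{1+\sigma_\theta^2}\Big)\le g(s)\le\tfrac12\log(1+2s\sigma_\theta^2). \tag{19}$$

The resulting lower bound gives up only one real degree of freedom per block.

## 3. Evaluation and results

The autocorrelation derived in [3] for a WDM link is

$$\mathbb E\,\theta_j\theta_{j+k}=\sum_\nu\sigma_\nu^2\Big[1-\frac{|k|}{M_\nu}\Big]^+,\qquad\sigma_\nu^2=\frac{4\gamma^2TL(\kappa_\nu-1)P_\nu^2}{|\beta_2\omega_\nu|},\qquad M_\nu=\frac{L|\beta_2\omega_\nu|}T .$$

Interferer $\nu$ has power $P_\nu$, frequency offset $\omega_\nu$ and normalized fourth moment $\kappa_\nu$. The link has length $L$, symbol time $T$, dispersion $\beta_2$ and nonlinearity coefficient $\gamma$. Theorems 1–3 apply to this autocorrelation directly, with no block length to choose.

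The penalty also has a closed-form bound. The autocorrelation is convex for $k\ge0$, so distinct increments $\Delta_j=\theta_j-\theta_{j-1}$ are nonpositively correlated. Their variance is at most $\sigma_\Delta^2:=2\sum_\nu\sigma_\nu^2/M_\nu$. The predictor $(1-\alpha)\sum_{k\ge1}\alpha^{k-1}\phi_{-k}$ has error

$$\sum_{k\ge0}\alpha^k\Delta_{-k}-(1-\alpha)\sum_{k\ge1}\alpha^{k-1}\zeta_{-k}.$$

Hence $2\rho p\le[2\rho\sigma_\Delta^2+(1-\alpha)^2]/(1-\alpha^2)$. Choosing $\alpha\in(0,1)$ with $(1-\alpha)^2/\alpha=2\rho\sigma_\Delta^2$ gives $1+2\rho p\le1/\alpha$, that is,

$$\Lambda\le\operatorname{arsinh}\left(2\gamma T\sqrt{\rho\sum_\nu\frac{(\kappa_\nu-1)P_\nu^2}{(\beta_2\omega_\nu)^2}}\right). \tag{20}$$

The link length enters this bound only through $\rho$.

Consider the five-channel, 1000 km system of [3]. It has $\gamma=1.27\ \mathrm{W^{-1}km^{-1}}$, $T=10$ ps and $\kappa_\nu=2$, with $|\beta_2\omega_\nu|=13.9$ and $27.8$ ps/km for the two pairs of neighbors. We take $P_\nu=0.4$ mW and $\rho=400$ as an illustrative operating point; no propagation was simulated. Then $\sigma_\theta^2\approx2.23\times10^{-3}$ and $\sigma_\Delta^2\approx2.67\times10^{-6}$.

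Equation (20) gives $\Lambda\le0.0232$ nats, which is less than $0.034$ bit. At the same SNR, the bound of [3] with its choice $N=50$ subtracts about $0.066$ bit. For a Gaussian phase, the two sides of Theorem 2 differ by less than $0.001$ bit.

To estimate the loss that the converse certifies, keep only the two nearest neighbors. Their contribution to $2\rho S$ is $\chi\sin^2(\pi Mf)/\sin^2(\pi f)$, with $M=1390$ and $\chi\approx8.55\times10^{-4}$. By concavity,

$$\Lambda\ge\frac12\int_{-1/2}^{1/2}\sin^2(\pi Mf)\log\Big(1+\frac{\chi}{\sin^2\pi f}\Big)df\ge\frac12\operatorname{arsinh}\sqrt\chi-\frac1{4M}>0.0144.$$

The second step holds because the logarithm has mean $2\operatorname{arsinh}\sqrt\chi$ and $M$-th Fourier coefficient $(1-e^{-2M\operatorname{arsinh}\sqrt\chi})/M$. By Theorem 2, every input loses at least $0.020$ bit relative to $\log(1+\rho)$.

Revealing the past phases would leave a memoryless phase of variance at most $\sigma_\Delta^2$. By Theorem 1, a converse for that channel can certify a loss of at most $\rho\sigma_\Delta^2$ nats, which is less than $0.0016$ bit.

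For the block model with $N=50$ and the same $\rho$ and $\sigma_\theta^2$, Theorem 4 with $\tau=40$, together with (19), determines the capacity within $0.0014$ bit.

## 4. Conclusions

For stationary Gaussian phase noise with white Gaussian additive noise, the capacity loss equals the spectral integral $\Lambda$ up to $(1+40/\rho)^2\Lambda^2$. The lower bound on capacity needs neither the block approximation nor the Gaussian phase assumed in [3]. The block model itself is determined up to $O(N^{-2})$ for every phase distribution and $\rho\ge1$. In the WDM example, input shaping can gain less than $0.001$ bit over Gaussian inputs within the Gaussian-phase model. Larger gains must come from effects that the model omits, such as correlated additive noise or the dependence of the interference on the modulation.
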